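# Which Policy Classes Need a Good Foundation? Needles Are the Only Obstruction to Multi-Turn Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Mhammedi and Rohatgi (2025) showed that reinforcement learning can train an autoregressive *linear* softmax policy efficiently even when the base model almost never produces a good response. The base model only has to cover good tokens. They asked what is possible for nonlinear policies. We determine which classes admit such a guarantee.

1. *A characterization.* Take any class whose inputs or parameters have polynomial description length. It can be learned with polynomially many queries under token-level coverage if and only if its *star number* is polynomial. The star number counts isolated spikes, or needles, in the class. It can be exponentially smaller than the eluder dimension.
2. *A general algorithm.* One algorithm achieves this for every such class, in every Markov decision process with resets. It runs in polynomial time given offline and online regression oracles.
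3. *A new tradeoff.* Without a bound on description length, a class with few needles can require $\exp(\Omega(\sqrt H))$ queries at horizon $H$. For deterministic policies with a margin, we classify every class. Learning is either polynomial, exponential, or governed by $\log(\text{reward queries})\cdot\log(\text{sampling queries})=\widetilde\Theta(H)$.

## 1 Introduction

Can reinforcement learning teach a language model behavior that repeated sampling would never find? Foster, Mhammedi and Rohatgi (2025), henceforth FMR, made this question precise by counting calls to the reward source and calls to the base model separately. In general, the second count must grow with the *sequence-level coverage coefficient*, which can be exponential in the response length. If the optimal policy is an autoregressive linear softmax, however, their multi-turn algorithm pays only for *token-level* coverage.

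FMR single out nonlinear policies as their main open problem. They anticipate an extension to classes of bounded eluder dimension, and leave richer classes such as transformers open.

One obstruction is familiar. If a class can raise its output at any one of many inputs while leaving the others unchanged, it can hide a reward at one leaf of a large tree. Several other obstructions seem possible. Errors can compound across layers, and the state distribution shifts whenever the policy changes. The values of suboptimal policies need not belong to the class. Without regularization or resets, even linear classes can be exponentially hard (Weisz et al., 2021; Wang et al., 2021). We therefore ask:

> *For which policy classes does token-level coverage suffice for efficient exploration?*

We show that, for classes of polynomial description length, needles are the only obstruction.

### 1.1 Background: Regularized Reinforcement Learning with Resets

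An episode starts at a prompt $x_1\sim\rho$. At each layer $h\in[H]$, an action $a_h$ leads to a possibly random state $x_{h+1}$. The terminal state yields a random reward in $[0,1]$ with mean $r^\star(x_{H+1})$. In the *token MDP*, $x_{h+1}=(x_h,a_h)$.

Given a base policy $\pi_{\rm ref}$ and $\beta\in(0,1]$, the objective is
$$J_\beta(\pi)=\mathbb E_\pi\Big[r^\star(x_{H+1})-\beta\sum_{h=1}^H D_{\rm KL}\big(\pi(\cdot\mid x_h)\,\|\,\pi_{\rm ref}(\cdot\mid x_h)\big)\Big].$$
The optimal values lie in $[0,1]$. They satisfy $V^\star_{H+1}=r^\star$ and
$$Q_h^\star(x,a)=\mathbb E[V^\star_{h+1}(x_{h+1})\mid x,a],\qquad V_h^\star(x)=\beta\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid x)}e^{Q_h^\star(x,a)/\beta}.$$
The optimal policy is $\pi^\star=\pi_{\rm ref}\,e^{(Q^\star-V^\star)/\beta}$.

We assume *token-level coverage*: $\pi^\star(a\mid x)\le C\,\pi_{\rm ref}(a\mid x)$ for a known $C\ge1$. The corresponding ratio for entire responses, $C_{\rm cov}$, can be as large as $C^H$.

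Access follows FMR. Fix an anchor action $\mathfrak a$. A *sampling query* does one of three things:

- draws a prompt;
- draws an action from $\pi_{\rm ref}$ at a visited state;
- plays a drawn action or $\mathfrak a$ at a visited state and observes the next state.

A *reward query* draws the reward at a visited terminal state. We write $T_{\rm comp}$ and $T_{\rm data}$ for the numbers of sampling and reward queries. An algorithm *learns* if, with probability at least $3/4$, it returns $\widehat\pi$ with $J_\beta(\pi^\star)-J_\beta(\widehat\pi)\le\varepsilon$.

### 1.2 General Softmax Policy Parameterization

Let $\mathcal F$ be any class of functions $\mathcal Z\to[-1,1]$. Each pair $(x,a)$ has a *descriptor* $(z,w,b)\in\mathcal Z\times[-1,1]^2$, revealed when $a$ is drawn at $x$. Here $z$ is the input to the trainable function, and $(w,b)$ is a frozen affine readout.

**Assumption 1.1 (Realizability).** There are $f_1^\star,\dots,f_H^\star\in\mathcal F$ such that every pair at layer $h$ satisfies
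$$Q_h^\star(x,a)-Q_h^\star(x,\mathfrak a)=w f_h^\star(z)+b.$$

Thus $\pi^\star(a\mid x)\propto\pi_{\rm ref}(a\mid x)e^{(wf_h^\star(z)+b)/\beta}$, with logits normalized to vanish at the anchor. After rescaling, FMR's assumption is the case of linear $\mathcal F$. We assume neither Bellman completeness nor any structure in the dynamics.

### 1.3 Contributions

**A characterization of efficient exploration (Sections 2 and 3).** Call a family $(\mathcal F_d)$ *succinct* if either its inputs are $d$-bit strings, or it has sup-norm $\tau$-covers of log-size $\mathrm{poly}(d,1/\tau)$. The second case includes networks with $\mathrm{poly}(d)$ bounded weights and Lipschitz constant $2^{\mathrm{poly}(d)}$ in those weights. The star number $\mathfrak s_\gamma$ is defined in Section 2.

**Theorem 1.1 (Main result).** *For every succinct family, the following are equivalent.*

1. *$\mathfrak s_\gamma(\mathcal F_d)\le\mathrm{poly}(d,1/\gamma)$.*
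2. *Some algorithm, with unlimited computation, learns every realizable token MDP with one prompt, three tokens and a uniform base policy, using $\mathrm{poly}(d,H,1/\beta,1/\varepsilon)$ reward queries.*
3. *Some algorithm learns every realizable MDP using $\mathrm{poly}(d,H,C,1/\beta,1/\varepsilon)$ reward and sampling queries.*

In token MDPs, our algorithm's reward queries depend only polylogarithmically on $C$, and its sampling queries are nearly linear in $C$.

**Description length matters for computation (Section 4).** Succinctness cannot be dropped. A one-parameter class of star number $O(H^2)$ requires $\exp(\Omega(\sqrt H))$ queries.

**A trichotomy (Section 5).** For binary policies with a margin, we treat every class, succinct or not. The star number decides whether sequence-level coverage is needed for data efficiency. The star number and Littlestone dimension together decide whether it is needed for computational efficiency.

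### 1.4 Notation

Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. The letters $c,c_1,c_2$ denote absolute constants.

## 2 The Star Number and Its Necessity

We use a variant of the scale-sensitive star number of Foster et al. (2021b), allowing arbitrary centers.

**Definition 2.1.** A *star at scale $\gamma'$* consists of inputs $z_1,\dots,z_n$, centers $\mu_1,\dots,\mu_n\in[-1,1]$ and functions $f_1,\dots,f_n\in\mathcal F$ such that, for every $i$,
$$|f_i(z_i)-\mu_i|>\gamma',\qquad \sum_{j\ne i}(f_i(z_j)-\mu_j)^2\le\gamma'^2.$$
The *star number* $\mathfrak s_\gamma(\mathcal F)$ is the supremum of $n$ over stars at scales $\gamma'\ge\gamma$.

Three examples show its range.

- *Linear functions on $\mathbb R^d$* have $\mathfrak s_\gamma<2(d+1)$. In a star, each vector $(z_i,\mu_i)$ has leverage above $1/2$, and the leverages sum to at most $d+1$.
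- *Pointwise ordered classes* have $\mathfrak s_\gamma\le2$, since a star can contain only one spike of each sign. Thresholds on $d$-bit integers are such a class, although their eluder dimension is $2^{\Omega(d)}$.
- *One ReLU neuron*, $z\mapsto(\langle\theta,z\rangle-\frac12)_+$ with $\theta,z$ on the unit sphere, has $\mathfrak s_{1/4}=2^{\Omega(d)}$. Take vectors with pairwise inner products at most $1/2$.

**Theorem 2.1 (Necessity of a small star number).** *Let $\gamma\in(0,1]$ and $k\ge8$. Suppose $\mathfrak s_\gamma(\mathcal F)\ge16k^24^k$. Set $H=k$, $\beta=\gamma/(64k)$ and $\varepsilon=\gamma/16$. Learning every realizable token MDP with one prompt, three tokens and a uniform base policy requires $T_{\rm data}>2^k/8$.*

The proof adapts the standard hidden-leaf construction to an arbitrary class while keeping realizability exact. In particular, no architecture containing the ReLU neuron above can inherit FMR's worst-case guarantee. Our main work is the converse.

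## 3 Efficient Exploration via Certificates

### 3.1 Algorithm: GuessAndCertify

The algorithm accesses $\mathcal F$ through two regression procedures.

**Online regression.** An *online learner at scale $\tau$* maintains a predictor $g:\mathcal Z\to[-1,1]$. A *counterexample* is a pair $(z,y)$ with
$$|y-f^\star(z)|\le\tau,\qquad |y-g(z)|>4\tau.$$
The learner has *mistake bound* $L$ if it can receive at most $L$ counterexamples for any $f^\star\in\mathcal F$.

A square-loss algorithm with regret at most $R$ gives $L\le R/(15\tau^2)$. A sup-norm $\tau$-cover of size $\mathcal N$ gives $L\le\log_2\mathcal N$: predict the median of the cover elements that are within $2\tau$ of all past labels. Each counterexample removes at least half of them, and never the one nearest to $f^\star$.

**Offline regression.** For a predictor $g$ and a list $S$ of inputs, define
$$U_S(z)=\sup_{f\in\mathcal F}\Big\{|f(z)-g(z)|-\frac1\gamma\sum_{z'\in S}(f(z')-g(z'))^2\Big\}.\tag{1}$$
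Computing this takes two least-squares fits with a linear term. We say that $S$ *covers* $z$ if $U_S(z)\le2\gamma$. A *certificate* for a finite pool is a list drawn from the pool that covers all of it. If $g$ is very accurate on a certificate, it is accurate on the whole pool.

**Policies and probes.** Given $g=(g_1,\dots,g_H)$, the *$g$-score* of a pair at layer $h$ is $wg_h(z)+b$. The policy $\pi_g$ draws $N_0$ candidates from $\pi_{\rm ref}$ and selects one with probability proportional to $e^{\text{score}/\beta}$.

A pair is *accurate* if $|w|\,|g_h(z)-f_h^\star(z)|\le3\gamma$. This always holds when $|w|\le\gamma$.

A *probe* of a pair at layer $h$ estimates $f_h^\star(z)$ by rollouts. It *touches* the candidate pairs it draws, all of which lie at later layers. With high probability, its estimate is within $\tau$ unless it touches an inaccurate pair. Appendix D.2 constructs the probes.

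**Algorithm 1: GuessAndCertify.** Start one online learner per layer. Repeat at most $HL+1$ times:

1. *Guess.* Obtain the current predictors $g$. Generate $m_0$ episodes of $\pi_g$.
2. *Certify, moving forward.* For $h=1,\dots,H$:
   - Let $\mathcal P_h$ contain all layer-$h$ candidate pairs with $|w|>\gamma$ drawn in this iteration, including those touched by earlier probes.
   - Compute a certificate $S_h$ for $g_h$ on $\mathcal P_h$.
   - Probe each pair in $S_h$, obtaining a label $y$.
3. *Check, moving backward.* Find the largest $h$ at which some label has $|y-g_h(z)|>4\tau$. Give that example to learner $h$. If there is none, return $\pi_g$.

### 3.2 Guarantee for GuessAndCertify

For integers $s,L\ge1$ and a sufficiently large $c_1$, set
$$M=2+\frac{HsLC}{\beta\varepsilon},\qquad K=\lceil s(c_1\log M)^2\rceil,\qquad \tau=\frac{\gamma}{5\sqrt K}.\tag{2}$$

**Theorem 3.1 (Guarantee for GuessAndCertify).** *Let Assumption 1.1 hold and let $\varepsilon\in(0,1]$. Suppose $\mathfrak s_\gamma(\mathcal F)\le s$ and the online learner has mistake bound $L$ at scale $\tau$. Algorithm 1 learns in each of the following cases.*

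*(a) In token MDPs, with $\gamma=\beta\varepsilon/(12H)$, it uses*
$$T_{\rm data}\le\mathrm{poly}(H,s,L,\beta^{-1},\varepsilon^{-1},\log C),\qquad T_{\rm comp}\le C\cdot\mathrm{poly}(H,s,L,\beta^{-1},\varepsilon^{-1},\log C).$$

*(b) In arbitrary MDPs, with $\gamma=\beta^2\varepsilon/(12H^2C)$, it uses $\mathrm{poly}(M)$ queries.*

*In both cases, the expected running time and number of regression calls are $\mathrm{poly}(M)$.*

**Analysis techniques.** FMR enlarge a core set whenever a rollout reaches an uncertain state. The natural bound on the number of such events is the eluder dimension. We instead discard every certificate after each iteration. A certificate has size $\widetilde O(s)$, with only logarithmic dependence on the pool. The number of probes therefore grows additively across layers. If a guess fails, its deepest discrepancy is a true counterexample, because everything below it has been certified.

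The second issue is precision. Certifying accuracy $\gamma$ requires labels of accuracy about $\gamma/\sqrt s$. Ordinary rollouts have bias of order $H\gamma^2/\beta$. When the star number grows like $\gamma^{-2}$ or faster, no choice of $\gamma$ makes this bias small enough. Our probes turn a coarse guess into labels of any inverse-polynomial accuracy. This is what lets the upper bound meet Theorem 2.1.

## 4 A Small Star Number Alone Cannot Ensure Computational Efficiency

Let $\mathcal Z_\Delta$ consist of the step functions $\mathbb R\to[-1,1]$ with at most four interval pieces, whose values are pairwise at least $\Delta/2$ apart. Let $\mathcal F_\Delta=\{z\mapsto z(\theta):\theta\in\mathbb R\}$.

**Theorem 4.1 (Necessity of succinctness).** *Let $k\ge4$, $\ell\ge1$, $H=k\ell$, $\Delta=1/(20H)$, $\beta=\Delta/(10H)$ and $\varepsilon=1/10$. Then $\mathfrak s_\gamma(\mathcal F_\Delta)\le2+64/\Delta^2$ for every $\gamma>0$. Nevertheless, learning every realizable token MDP with three tokens and a uniform base policy requires*
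$$T_{\rm comp}>2^{k-3}\quad\text{or}\quad T_{\rm data}\ge2^{\ell-1}.$$

**Proof sketch.** We place $2^\ell-1$ random $k$-bit passwords on a binary search tree. A response attempts one password at each level. To obtain a reward that depends on password $n+1$, it must first enter password $n$. A horizon of $k\ell$ thus contains a sequential chain of length $2^\ell-1$. One real parameter per layer stores the passwords, and each feature reveals only those that have already been passed.

## 5 A Trichotomy of Computational-Statistical Tradeoffs

FMR observe that $\beta$ plays the role of an action gap. Assuming a gap directly lets us determine the tradeoff for every class.

In this section there are two actions, both playable at any visited state, and $\beta=0$. Each state reveals a feature $\phi(x)\in\mathcal Z$. For a class $\mathcal G\subseteq\{0,1\}^{\mathcal Z}$ with at least two elements, we assume there are $g_h^\star\in\mathcal G$ with
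$$Q_h^\star\big(x,g_h^\star(\phi(x))\big)\ge Q_h^\star\big(x,1-g_h^\star(\phi(x))\big)+\Delta\quad\text{for all }h,x.\tag{3}$$
Only the optimal action needs to be representable.

Let $s$ be the supremum of $n$ for which there are $z_i\in\mathcal Z$, $\mu_i\in\{0,1\}$ and $g_i\in\mathcal G$, for $i\in[n]$, with $g_i(z_j)\ne\mu_j$ exactly when $i=j$. Let $L$ be the Littlestone dimension. This is the supremum of the depths of complete binary trees of features in which every branch is realized by some $g\in\mathcal G$.

**Theorem 5.1 (Trichotomy).** *Under (3), the following hold.*

*(a) Every MDP can be learned with $T_{\rm data}=\widetilde O(H^2sL/\Delta^2)$ and $T_{\rm comp}=\widetilde O(H^3sL/\Delta^2+H^2L/\varepsilon)$.*

*(b) For every $k\in[H]$, every MDP can be learned with $T_{\rm data}\le\Lambda^{\lceil H/k\rceil}$ and $T_{\rm comp}\le\Lambda^{k+\lceil H/k\rceil}$, where $\Lambda=\mathrm{poly}(H,s,1/\Delta,1/\varepsilon)$.*

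*(c) Let $\Delta=1/(2H)$, $\varepsilon=1/5$ and $4\le k\le H$.*

- *If $s>2^{k-1}$, learning requires $T_{\rm data}\ge2^{k-2}$.*
- *If $\ell\ge1$, $k\ell\le H$ and $L\ge2^{\ell-1}$, learning requires $T_{\rm comp}>2^{k-3}$ or $T_{\rm data}\ge2^{\ell-1}$.*

*Both lower bounds hold in token MDPs, even given a base policy with $C\le2$ and $C_{\rm cov}\le2^k$.*

For a fixed class, with $\Delta$ and $\varepsilon$ as in (c), there are exactly three regimes.

| Class | Reward queries, with unlimited sampling | Total queries |
|---|---|---|
| $s,L<\infty$ | $\mathrm{poly}(H)$ | $\mathrm{poly}(H)$ |
| $s<\infty$, $L=\infty$ | $\mathrm{poly}(H)$ | $\exp(\widetilde\Theta(\sqrt H))$ |
| $s=\infty$ | $2^{\Omega(H)}$ | $2^{\Omega(H)}$ |

The middle regime contains thresholds on the real line. There, taking $k=\lceil\log_2T_{\rm comp}\rceil+4$ and $\ell=\lfloor H/k\rfloor$ in (c) gives
$$(\log_2T_{\rm data}+2)(\log_2T_{\rm comp}+5)\ge H.$$
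Part (b), with $\sqrt H\le k\le H$, traces this curve up to logarithmic factors.

The first regime consists of the finite classes, and there the result is quantitative. Once $H\ge c\log^2(s+L)$, the total query complexity lies between $\Omega(s+L)$ and $\widetilde O(sL)\cdot\mathrm{poly}(H)$.

## 6 Discussion

For succinct classes, worst-case multi-turn exploration is characterized by the star number. Several limits of this answer suggest further work.

**Transformers.** Our answer for unrestricted neural architectures is negative. Any positive theorem must use more about the instance. One lead is that Algorithm 1 needs small certificates only for the guesses and pools it actually encounters.

**Oracles and rates.** The query bounds are unconditional, but the running time is relative to regression oracles. We have not optimized the polynomials, which are large for stochastic dynamics.

**Other parameterizations.** The upper bounds allow one function to be shared across layers. The lower bounds choose a separate function at each layer, as in FMR's model, and Theorem 2.1 uses the affine readout. Removing either freedom may change the characterization.

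## References

- H. Chase and J. Freitag. Bounds in query learning. COLT, 2020.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021a.
- D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. COLT, 2021b.
- D. Foster, Z. Mhammedi and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. arXiv, 2025.
- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. NeurIPS, 2019.
- S. Hanneke and L. Yang. Minimax analysis of active learning. JMLR, 2015.
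- T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. FOCS, 2017.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
- J. Kim, J. Yun, J. Lee and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
- G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. NeurIPS, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
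- W. Mou, Z. Wen and X. Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv, 2020.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
- H. Qin and C. Zhang. Taming the monster every context. arXiv:2602.09456, 2026.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster and A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.
- Y. Wang, R. Wang and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
- G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- T. Xie, D. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah and A. Rakhlin. Exploratory preference optimization. arXiv:2405.21046, 2024.

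# Appendix

## A Additional Related Work

**Exploration with general classes.** XPO (Xie et al., 2024) is statistically efficient under structural conditions, but FMR show that its objective can be intractable. Mhammedi et al. (2024) use resets under coverability assumptions on the dynamics. Mou et al. (2020) bound sample complexity by a policy eluder dimension, given a simulator and a gap. Theorem 5.1(a) can improve exponentially on such a bound. Jia et al. (2023) characterize *agnostic* policy learning with a simulator. Recent work treats curricula under sequence-level coverage (Rajaraman et al., 2026), coverage improvement (Kim et al., 2026) and oracle-efficient contextual bandits (Qin and Zhang, 2026).

**Star numbers and certificates.** The star number is due to Hanneke and Yang (2015). Foster et al. (2021a,b) use it for bandits, and Li et al. (2022) compare it with the eluder dimension. Combining a halving guess with a small certificate is classical in query learning (Hegedüs, 1995; Chase and Freitag, 2020). In that setting labels are directly available. Here each label depends on decisions at all later layers. Lemma D.1 uses the leave-one-out argument of Kane et al. (2017).

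**Other ingredients.** The quadratic propagation of errors in Lemma B.1 is FMR's observation. The recursion on accuracy in our stochastic probe follows the idea of Grill et al. (2019), with a learned predictor as its base case. We also use sparse sampling (Kearns et al., 2002) and hidden-leaf instances (e.g., Du et al., 2020). Revealing one secret per round is a familiar device in parallel lower bounds (Nemirovski, 1994).

## B Technical Tools

A *rollout* from $(x,a)$ at layer $h$ first plays $a$. At each layer $l>h$, it draws $N$ candidates $a_{l,i}\sim\pi_{\rm ref}(\cdot\mid x_l)$ and assigns them scores. It then plays the candidate with index $I_l\sim P_l\propto e^{\text{score}/\beta}$. With terminal reward $r$, its *return* is
$$G=r-\beta\sum_{l>h}\log\big(NP_l(I_l)\big).$$
A full episode is the case $h=0$.

Write $q_l=Q_l^\star(x_l,a_l)$ and $q_0=J_\beta(\pi^\star)$. Let $P_l^\star(i)\propto e^{Q_l^\star(x_l,a_{l,i})/\beta}$, and put
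$$\omega_l=\frac1N\sum_i\frac{\pi^\star(a_{l,i}\mid x_l)}{\pi_{\rm ref}(a_{l,i}\mid x_l)},\qquad v_l=V_l^\star(x_l)+\beta\log\omega_l\in[0,1].$$

**Lemma B.1 (Rollouts).** *Every rollout satisfies*
$$G-q_h=\sum_{l>h}(v_l-q_{l-1})+(r-q_H)-\beta\sum_{l>h}\log\frac{P_l(I_l)}{P_l^\star(I_l)}.\tag{4}$$
*Moreover:*

1. *Given the history through $x_l$, we have $\mathbb E\omega_l=1$ and $\mathbb E\omega_l^2\le1+C/N$.*
2. *Given the history before $x_l$, the mean of $v_l-q_{l-1}$ lies in $[-\sqrt{C/N},0]$.*
3. *If the scores are within $\eta$ of the values $Q_l^\star$, up to a common shift, then $|\beta\log(P_l/P_l^\star)|\le2\eta$ and $\beta D_{\rm KL}(P_l\|P_l^\star)\le\eta^2/(2\beta)$.*

**Proof.** Substituting $\beta\log(NP_l^\star(I_l))=q_l-v_l$ into $G$ gives (4). Item 1 holds because each density ratio has mean one and is at most $C$.

For item 2, condition on $x_l$. Jensen's inequality gives $\mathbb E\log\omega_l\le0\le\mathbb E[\omega_l\log\omega_l]$. Since $|\beta\log\omega_l|\le1$,
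$$0\le-\beta\,\mathbb E\log\omega_l\le\mathbb E[(\omega_l-1)\beta\log\omega_l]\le\mathbb E|\omega_l-1|\le\sqrt{C/N}.$$
Now average over $x_l$, using $\mathbb EV_l^\star(x_l)=q_{l-1}$.

For item 3, write $P_l^\star\propto P_le^{\xi}$ with $|\xi|\le\eta/\beta$. The ratio bound follows. Also $D_{\rm KL}(P_l\|P_l^\star)=\log\mathbb E_{P_l}e^\xi-\mathbb E_{P_l}\xi$, which is at most $\eta^2/(2\beta^2)$ by Hoeffding's lemma. ∎

**Lemma B.2 (Making realizability exact).** *Consider a token MDP with a uniform base policy. Let the reward $\bar r$ have optimal logits $\bar A(x,a)=Q^\star(x,a)-Q^\star(x,\mathfrak a)$. If $|A-\bar A|\le\eta$ and $A(\cdot,\mathfrak a)=0$, then some reward $r$ with $|r-\bar r|\le2H\eta$ has optimal logits exactly $A$.*

**Proof.** Let $\pi$ and $\bar\pi$ be the corresponding softmax policies. For a response $y$, set $r(y)=\bar r(y)+\beta\log(\pi(y)/\bar\pi(y))$. Each token contributes at most $2\eta$ in absolute value. Since $\bar\pi\propto\pi_{\rm ref}e^{\bar r/\beta}$, we have $\pi\propto\pi_{\rm ref}e^{r/\beta}$. ∎

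## C Proofs from Section 2

**Proof of Theorem 2.1.** Take a star of size $s=16k^24^k$ at a scale $\gamma'\ge\gamma$, and let $n=2^k$. Keep a random subset of $2n$ indices. For each retained $i$, the sum over the other retained $j$ of $(f_i(z_j)-\mu_j)^2$ has expectation at most $2n\gamma'^2/s$. By Markov's inequality, we can therefore find $n$ indices among which
$$|f_i(z_j)-\mu_j|\le2\gamma'\sqrt{n/s}\qquad(i\ne j).\tag{5}$$

Use tokens $\{0,1,\mathfrak a\}$. For $p\in\{0,1\}^k$, consider the reward $\bar r_p(y)=\frac12+\frac\gamma4\mathbb 1\{y=p\}$. Its optimal logits vanish except along $p$, where the logit at layer $h$ is
$$m_h=\beta\log\big(1+3^{h-k}(e^{\gamma/(4\beta)}-1)\big)\in[0,\gamma/4].$$

Assign distinct retained indices $i$ to the binary strings of length $h$. Give the pair that produces string $i$ the descriptor
$$(z_i,\ w_i,\ -w_i\mu_i),\qquad w_i=\frac{m_h}{f_i(z_i)-\mu_i}.$$
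Give all other pairs $w=b=0$. These descriptors do not depend on $p$.

Let $f_h^\star=f_i$, where $i$ indexes the length-$h$ prefix of $p$. By (5), the resulting logits are within $\gamma2^{-k/2}/(8k)$ of those of $\bar r_p$. Lemma B.2 gives an exactly realizable reward $r_p$ with
$$|r_p-\bar r_p|\le\gamma2^{-k/2}/4\le\gamma/64.$$
Let rewards be Bernoulli with these means.

Always playing $p$ has value at least $\frac12+\frac\gamma4-\frac\gamma{64}-\beta k\log3$. A policy with $\pi(p)\le1/2$ has value at most $\frac12+\frac\gamma8+\frac\gamma{64}$. The difference exceeds $\gamma/16$, so learning requires $\widehat\pi(p)>1/2$.

Draw $p$ uniformly, and compare with the experiment in which all rewards are fair coins. In that experiment, $\widehat\pi(p)>1/2$ has probability at most $2^{-k}$. For every response $y$,
$$\mathbb E_pD_{\rm KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(r_p(y))\big)\le6\,\mathbb E_p(r_p(y)-\tfrac12)^2\le\tfrac32\,2^{-k}.$$
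If $T_{\rm data}\le2^k/8$, the chain rule and Pinsker's inequality bound the success probability by $2^{-k}+\sqrt{3/32}<3/4$. ∎

## D Proofs from Section 3

### D.1 Certificates

**Lemma D.1.** *Suppose $\gamma\le1/2$ and $\mathfrak s_\gamma(\mathcal F)\le s$. Put $s'=s\lceil\log_2(1/\gamma)\rceil$. For every $g:\mathcal Z\to[-1,1]$ and nonempty finite pool $\mathcal P$, there is a certificate $S$ of size at most $4s'(\log_2|\mathcal P|+1)$. It can be found with $O(|\mathcal P|)$ expected evaluations of (1). For every $f\in\mathcal F$,*
$$\sum_{z\in S}(f(z)-g(z))^2\le\gamma^2\quad\Longrightarrow\quad\max_{z\in\mathcal P}|f(z)-g(z)|\le3\gamma.\tag{6}$$

**Proof.** Implication (6) follows directly from $U_S\le2\gamma$.

We claim that in any list $z_1,\dots,z_n$, at most $s'$ entries are not covered by the others. Each such entry has a witness $f_i$ satisfying
$$d_i:=|f_i(z_i)-g(z_i)|>2\gamma,\qquad\sum_{j\ne i}(f_i(z_j)-g(z_j))^2\le\gamma d_i.$$
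Group these entries according to $d_i\in(\gamma',2\gamma']$, where $\gamma'=2^t\gamma$ and $1\le t\le\lceil\log_2(1/\gamma)\rceil$. Within a group, $\gamma d_i\le\gamma'^2$. Each group is therefore a star centered at $g$, which proves the claim.

Draw $4s'$ independent uniform points from the uncovered part of the pool. By the claim and exchangeability, they fail to cover one further uniform point with probability at most $s'/(4s'+1)<1/4$. With probability at least $1/2$, they therefore cover at least half of that part. Redraw until this happens, add the batch to $S$, and repeat.

Adding points only decreases $U_S$. At most $\log_2|\mathcal P|+1$ batches are needed, and their expected costs decrease geometrically. ∎

### D.2 Probes

Let $B=HK(HL+1)$. This will bound the total number of probes.

**Lemma D.2.** *In either case of Theorem 3.1, every pair at layer $h$ with $|w|>\gamma$ has a probe with the following property. With probability at least $1-1/(10B)$, either it touches an inaccurate pair or its output satisfies $|y-f_h^\star(z)|\le\tau$.*

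*The probe uses $\mathrm{poly}(M,K)$ queries. In case (a), its reward queries are $\mathrm{poly}(B,1/\gamma)$ and its sampling queries are $C\cdot\mathrm{poly}(B,1/\gamma)$.*

**Proof.** We estimate $Q_h^\star(x,a)$ and $Q_h^\star(x,\mathfrak a)$ to accuracy $t=\gamma\tau/2$, each with failure probability at most $1/(20B)$. We then return
$$y=\big(\widehat Q(x,a)-\widehat Q(x,\mathfrak a)-b\big)/w.$$

*Case (a): importance sampling.* Generate $m$ independent rollouts with $g$-scores and $N=\lceil HC\rceil$. First suppose the mean terminal rewards are observed exactly. Transitions are deterministic, so (4) becomes
$$W:=e^{(G-q_h)/\beta}=\prod_{l>h}\omega_l\,\frac{P_l^\star(I_l)}{P_l(I_l)}.$$

For the analysis, define $W'$ by replacing the ratio $P_l^\star/P_l$ with $1$ at every layer that has an inaccurate candidate. Each factor still has conditional mean one, so $\mathbb EW'=1$. Lemma B.1 gives
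$$\mathbb EW'^2\le(1+C/N)^He^{12H\gamma/\beta}\le e^2.$$
Take $m=\lceil cB/t^2\rceil$. By Chebyshev's inequality, the average of the $W'$ is within $t/4$ of one, except with probability $1/(40B)$.

If every touched pair is accurate, then $W=W'$ on every rollout. In that event,
$$\widehat Q=\beta\log\Big(\frac1m\sum_{j=1}^m e^{G_j/\beta}\Big)$$
is within $t/2$ of $q_h$.

Finally, estimate each terminal mean to accuracy $t/2$ using $O(t^{-2}\log(Bm))$ reward queries. All these estimates succeed except with probability $1/(40B)$. They move $\widehat Q$ by at most $t/2$.

*Case (b): recursion on accuracy.* Define $\mathrm{Est}(x,a,t)$ as follows, with $\iota=c_2\log(MK)$.

1. Set $m=\lceil H\iota/t^2\rceil$, $N=\lceil16CH^2/t^2\rceil$ and $t'=\sqrt{\beta t/(2H)}$.
2. Generate $m$ rollouts. If $t'\ge3\gamma$, use $g$-scores. Otherwise, score each candidate by a fresh call to $\mathrm{Est}$ at accuracy $t'$, clipped to $[0,1]$.
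3. Return the average of $G$.

Candidates drawn in nested calls also count as touched.

We first bound the cost. Put $u=2Ht/\beta$. Passing from $t$ to $t'$ replaces $u$ by $\sqrt u$. Every call has $t<3\gamma$, and hence $u\le\beta/(2HC)\le1/2$. A call therefore draws
$$HmN=O\big(\iota CH^8\beta^{-4}u^{-4}\big)=O(\iota u^{-12})$$
candidates directly. Starting from a value $u_0$, the nesting depth is at most $D=1+\log_2\log_2(1/u_0)$. The total cost is at most
$$O(\iota)^D\,u_0^{-12(1+1/2+\cdots)}=O(\iota)^D\,u_0^{-24}.$$
Since $1/u_0\le\mathrm{poly}(M,K)$ and $D=O(\log\log(MK))$, this is $\mathrm{poly}(M,K)$.

We next bound the error. Scores are always within $2$ of $Q^\star$ up to a shift, and are fixed before $I_l$ is drawn. After subtracting conditional means, the terms in (4) are martingale differences bounded by $8$. By Azuma's inequality, their contribution to a call's output exceeds $t/2$ in absolute value with probability at most $2e^{-\iota/c}$. For large $c_2$, a union bound over all nested calls leaves failure probability at most $1/(20B)$.

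Suppose these events hold and every touched pair is accurate. Induct outward from the innermost calls. All scores in a call at accuracy $t$ have error at most $t'$, up to a shift. By Lemma B.1, its output has error at most
$$\frac t2+H\sqrt{\frac CN}+\frac{Ht'^2}{2\beta}\le t.\qquad∎$$

### D.3 Proof of Theorem 3.1

Set $N_0=\lceil16CH^2/\varepsilon^2\rceil$ and $m_0=\lceil(8H/\varepsilon)\log(20(HL+1))\rceil$.

**Certificate size.** Suppose all earlier certificates in an iteration have size at most $K$. The next pool then has size $\mathrm{poly}(M,K)$, so its logarithm is $O(\log M+\log c_1)$. For large $c_1$, Lemma D.1 gives a certificate of size at most $K$. By induction this holds at every layer. There are thus at most $B$ probes in total.

**Good events.** All probes satisfy Lemma D.2 with probability at least $0.9$.

Call a guess $g$ *unreliable* if an episode of $\pi_g$ draws an inaccurate candidate with probability above $\varepsilon/(8H)$. With probability at least $0.95$, every unreliable guess draws such a candidate during its $m_0$ episodes. Assume both events.

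**Backward induction.** Fix an iteration. Suppose no label at a layer above $h$ has discrepancy greater than $4\tau$. We claim that all candidates at those layers are accurate.

Consider $l>h$, and assume the claim for layers above $l$. Probes from layer $l$ touch only accurate pairs, so their labels are within $\tau$ of $f_l^\star$. Hence $|f_l^\star-g_l|\le5\tau$ on $S_l$, and
$$\sum_{z\in S_l}(f_l^\star(z)-g_l(z))^2\le25K\tau^2=\gamma^2.$$
By (6), all of $\mathcal P_l$ is accurate. The remaining candidates have $|w|\le\gamma$, which completes the induction.

Labels at the deepest discrepant layer are therefore within $\tau$ of the truth. Every update is a counterexample, so the algorithm returns within $HL+1$ iterations.

**The returned policy.** In the last iteration every candidate is accurate, so $g$ is not unreliable.

A uniformly selected candidate has law $\pi_{\rm ref}$. By data processing, the KL divergence of $\pi_g$ from $\pi_{\rm ref}$ at a state is at most $\mathbb E\log(N_0P_l(I_l))$. Thus $J_\beta(\pi_g)\ge\mathbb EG$.

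By Lemma B.1, $\beta D_{\rm KL}(P_l\|P_l^\star)$ is at most $9\gamma^2/(2\beta)$ when the candidates are accurate, and at most $4$ otherwise. Taking expectations in (4),
$$J_\beta(\pi^\star)-J_\beta(\pi_g)\le H\sqrt{\frac C{N_0}}+\frac{9H\gamma^2}{2\beta}+4H\cdot\frac{\varepsilon}{8H}\le\varepsilon.$$
The resource bounds follow from Lemmas D.1 and D.2. ∎

### D.4 Proof of Theorem 1.1

Statement 3 implies statement 2 by taking $C=3$.

Assume statement 2. Whenever $k\ge8$ and $\mathfrak s_\gamma(\mathcal F_d)\ge16k^24^k$, Theorem 2.1 gives $2^k\le\mathrm{poly}(d,k,1/\gamma)$. This forces $2^k\le\mathrm{poly}(d,1/\gamma)$, which proves statement 1.

Assume statement 1. We first show that classes on $d$-bit inputs have small covers. Fix $\eta\le1/2$. Lemma D.1, with $g=f$ and $\mathcal P=\mathcal Z$, gives each $f\in\mathcal F_d$ a certificate at scale $\eta$ of size at most $K'=\mathrm{poly}(d,1/\eta)$.

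Group functions by their certificate and by their values on it, using bins of width $\eta/\sqrt{K'}$. By (6), each group has diameter at most $3\eta$. The logarithm of the number of groups is $O(K'(d+\log(K'/\eta)))$.

Both forms of succinctness therefore give covers of log-size $\mathrm{poly}(d,1/\tau)$, and hence the same mistake bound. In (2), $1/\tau$ depends only logarithmically on $L$. We can thus choose polynomial $s$ and $L$ satisfying the hypotheses of Theorem 3.1(b). This proves statement 3. ∎

## E Proofs from Section 4

### E.1 A Tree of Passwords

Arrange $1,\dots,2^\ell-1$ as a complete binary search tree, with root $2^{\ell-1}$. Give node $n$ an independent uniform password $p_n\in\{0,1\}^k$.

Split a response into $\ell$ blocks of $k$ tokens, possibly followed by padding. Starting at the root, a block turns right if it equals the current node's password, and left otherwise. For a prefix $x$, let $\lambda(x)$ be the node of its last right turn, or $0$ if there is none.

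We use two properties of binary search trees.

- **(P1)** If a complete response has a left turn, its last one is at node $\lambda+1$.
- **(P2)** Suppose a prefix is at node $n$, and $n'<n$ has the same depth. Then $n'$ and the last left turn on the way to $n'$ are both at most $\lambda$.

**Lemma E.1.** *Suppose that the features and base policy at a prefix depend only on that prefix, its turns, and $p_1,\dots,p_\lambda$. Suppose the reward law depends only on these data and $p_{\lambda+1}$. If $k\ge4$, $T_{\rm comp}\le2^{k-3}$ and $T_{\rm data}<2^{\ell-1}$, then*
$$\Pr\big[\widehat\pi\text{ enters the root password with probability}>1/2\big]\le3/16.$$

**Proof.** Define a simulated interaction. After $q$ reward queries, call passwords $p_1,\dots,p_q$ *open*. When a block is first completed, compare it with the password if that password is open. Otherwise turn left. Record this turn permanently.

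Every visited prefix then has $\lambda\le q$. Sampling queries can be answered from the open passwords, and the next reward query needs only $p_{q+1}$ in addition. Unopened passwords remain independent of the simulated history.

The simulation agrees with the real interaction unless a completed block equals an unopened password. Each sampling query completes at most one block, so this has probability at most $T_{\rm comp}2^{-k}\le1/8$.

The root password is never opened. A policy can give probability above $1/2$ to at most one first block. In the simulation, that block is correct with probability at most $2^{-k}\le1/16$. ∎

### E.2 Proof of Theorem 4.1

**The star number.** Order the parameters of a star as $\theta_1<\dots<\theta_n$. For $1<j<n$, the value $z_j(\theta_j)$ differs from both $z_j(\theta_1)$ and $z_j(\theta_n)$. Thus $\theta_1$ and $\theta_n$ lie in different pieces of $z_j$. Since the scale satisfies $\gamma'<2$,
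$$(n-2)\Delta^2/4\le\sum_{1<j<n}\big(z_j(\theta_1)-z_j(\theta_n)\big)^2\le4\gamma'^2\le16.$$

**Rewards.** Use tokens $\{0,1,\mathfrak a\}$, and compare binary strings lexicographically. Define $\bar r=1/4$ if the response contains $\mathfrak a$, and $\bar r=3/4$ if every block is correct. Otherwise, suppose the last incorrect block is the $j$th block $y^j$, entered at node $n$. Set
$$\bar r=\tfrac12-2j\Delta+\Delta\,\mathbb 1\{y^j<p_n\}.$$
Distinct rewards differ by at least $\Delta$. By (P1), the reward has the dependence required in Lemma E.1.

**Values.** For a prefix $x$, let $v(x)$ be the largest reward among its completions. Let $\alpha(x)\ge3^{-H}$ be the base probability of attaining it. The optimal regularized value is within $3^He^{-\Delta/\beta}\le e^{-8H}$ of
$$\widetilde V(x)=v(x)+\beta\log\alpha(x),\qquad\text{where }|\beta\log\alpha(x)|\le\Delta/8.$$

Consider a binary prefix $x$ that ends with the first $i\ge1$ bits $\sigma$ of block $j$, entered at node $n$. Let $p$ be the first $i$ bits of $p_n$. There are three cases.

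- If $p<\sigma$, then $v=\frac12-2j\Delta$.
- If $p>\sigma$, then $v=\frac12-2j\Delta+\Delta$.
- If $p=\sigma$, then $v=\frac12-2j'\Delta+\Delta\mathbb 1\{y^{j'}<p_{n^+}\}$. Here $j'<j$ is the last incorrect block, and $n^+$ is the last left turn on the way to $n$. If there is no such block, $v=3/4$.

In the first two cases, $\alpha=(2/3)^{k-i}3^{-k(\ell-j)}$. In the third, $\alpha=3^{-(H-|x|)}$.

As a function of the lexicographically ordered pair $(p,p_{n^+})$, the value $\widetilde V(x)$ therefore has at most four interval pieces. Their values are pairwise at least $\Delta/2$ apart.

**Features.** Fix the layer for bit $i$ of block $j$. Let $\theta^\star$ concatenate the pairs $(p,p_{n^+})$ for all nodes $n$ at that depth, in increasing order. Use a dummy second entry when $n^+$ does not exist. Identify strings with integers in lexicographic order.

The state-action pair that produces $x$ gets $w=1$, $b=0$ and the following step function of $\theta$. Compare the entries of $\theta$ for nodes before $n$ with those of $\theta^\star$.

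- If they are smaller, use the value of $\widetilde V(x)-\frac14$ for the case $p<\sigma$.
- If they are larger, use its value for the case $p>\sigma$.
- If they are equal, evaluate $\widetilde V(x)-\frac14$ using the entry of $\theta$ for node $n$.

This function lies in $\mathcal Z_\Delta$. By (P2), its description uses only $p_1,\dots,p_\lambda$, where $\lambda$ is evaluated at the state. Pairs producing a prefix that contains $\mathfrak a$ get $w=b=0$ and a fixed feature. The anchor always has value $1/4$, so these logits are within $e^{-8H}$ of the optimal logits of $\bar r$.

**Conclusion.** Lemma B.2 gives an exactly realizable reward within $2He^{-8H}$ of $\bar r$. Use Bernoulli rewards. With fewer than $2^{\ell-1}$ reward queries, the two interactions can be coupled to agree except with probability $2^\ell He^{-8H}<0.01$.

The optimal value is at least $0.74$. A policy entering the root password with probability at most $1/2$ has value below $0.63$. If both bounds in the theorem fail, Lemma E.1 therefore limits the success probability to $3/16+0.01$. ∎

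## F Proofs from Section 5

**Lemma F.1 (cf. Hegedüs, 1995; Hanneke and Yang, 2015).** *For any binary labeling $g$ of a finite pool $\mathcal P\subseteq\mathcal Z$, there is a subset $S$ with $|S|\le s$ such that every member of $\mathcal G$ agreeing with $g$ on $S$ agrees with it on $\mathcal P$. Moreover, the labels of an unknown member of $\mathcal G$ on $\mathcal P$ can be determined with $O(s^2\log(|\mathcal P|+1))$ label queries.*

**Proof.** Choose a minimal $S$ with the first property. For each $z\in S$, some member agrees with $g$ on $S\setminus\{z\}$ but not on $\mathcal P$. It must disagree at $z$. Thus $S$ is a star.

A shattered set is also a star. By Sauer's lemma, $\mathcal G$ induces at most $(|\mathcal P|+1)^s$ labelings. Repeatedly query the set $S$ for the majority vote of the remaining labelings. Each round either confirms that vote or halves their number. ∎

### F.1 Proof of Theorem 5.1(a)

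Run Algorithm 1 with the following changes. Use Littlestone's (1988) learner, which makes at most $L$ mistakes. Rollouts follow $g$, and pools contain the features of visited states. Certificates come from Lemma F.1. A probe averages $m$ rollouts after each action and reports the better action. Any disagreement with $g$ counts as a discrepancy.

Couple each rollout with one that follows $\pi^\star$, so that they agree until $g$ first errs. By (3) and Hoeffding's inequality, except with probability $e^{-m\Delta^2/2}$, a probe either is correct or visits a later state where $g$ errs. Take $m=O(\Delta^{-2}\log(2HsL))$, so that this holds for all probes with probability at least $0.9$.

Now apply the backward induction of Appendix D.3, with Lemma F.1 in place of (6). Every update is a true mistake. At termination, $g$ is correct on all generated episodes.

Take $m_0=O(\varepsilon^{-1}\log(2HL))$. With probability at least $0.9$, no guess that errs on more than an $\varepsilon$ fraction of episodes is correct on all $m_0$ of them. The returned policy is then $\varepsilon$-optimal.

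There are at most $HL+1$ iterations. Each uses at most $2Hsm$ reward queries and $(H+1)(2Hsm+m_0)$ sampling queries. ∎

Guessing with Littlestone's learner and querying certificates labels any finite pool with at most $s(L+1)$ label queries. Hence $\log_2|\mathcal G|\le s(L+1)$, which justifies the remark that the first regime consists of the finite classes.

### F.2 Proof of Theorem 5.1(b)

We define a procedure $\mathrm{Roll}(x)$ that generates an optimal trajectory from $x$, together with its reward. At a terminal state it makes one reward query. Otherwise it does the following.

1. Build a tree of depth $k$, or up to the horizon, with $m$ independent successors for each node and action.
2. Label its layers from the bottom up, using Lemma F.1 on each layer. To answer a label query, start at each of the node's $2m$ children. Follow the computed labels to the frontier, always taking the first successor, and call $\mathrm{Roll}$ there. Report the action with the larger average reward.
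3. Follow the labels from the root to the frontier in the same way, and finish with a fresh call to $\mathrm{Roll}$.

A call makes $O((2m)^k)$ sampling queries directly. It makes at most $R=O(mk^2s^2\log(2m))$ recursive calls.

Consider an ideal run that performs the same sampling but answers every label query correctly. Each call then returns a sample of an optimal trajectory. The nodes queried at a layer depend only on that layer's features and true labels. Conditional on that layer's states, each comparison therefore uses independent optimal rollouts. It has the wrong sign with probability at most $e^{-m\Delta^2/2}$. The real and ideal runs agree until such an error occurs.

Generating $n$ trajectories from fresh prompts involves $O(nR^{\lceil H/k\rceil})$ comparisons. Some $m=\mathrm{poly}(H,1/\Delta,\log(2ns))$ makes all of them correct with probability at least $0.9$.

Take $n=\widetilde O(Hs/\varepsilon)$, and fit a consistent member of $\mathcal G$ at each layer. The VC dimension is at most $s$. By the realizable PAC bound, with probability at least $0.9$ every fitted function errs with probability at most $\varepsilon/H$ under the optimal state distribution. The fitted policy can therefore be coupled with $\pi^\star$ to agree on an episode with probability at least $1-\varepsilon$. Counting calls gives the stated bounds. ∎

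### F.3 Proof of Theorem 5.1(c)

Both constructions use one prompt and exact rewards. Unused final layers are padding. Each has a fixed feature and a known correct action, realized by a member of $\mathcal G$. Taking the other action subtracts $\Delta$ from the reward.

In both constructions the optimal value is $1$, and a wrong first block gives reward at most $1/2$. Learning therefore requires entering the correct first block with probability above $1/2$.

**Large star number.** Take a star of size $2^{k-1}+1$, and call its last function $g_0$. Each other function differs from $g_0$ at exactly one of the first $2^{k-1}$ points. At each of the first $k$ layers, assign these points injectively to the prefixes.

Draw $p\in\{0,1\}^k$ uniformly. The first block earns $1$ if it equals $p$. Otherwise it earns $\frac12$ minus $\Delta$ times its number of deviations from $g_0$.

Along $p$, following $p$ is optimal with gap at least $1/2$. Elsewhere, following $g_0$ is optimal with gap $\Delta$. Each layer differs from $g_0$ at no more than one assigned point, so (3) holds.

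Fewer than $2^{k-2}$ reward queries find $p$ with probability below $1/4$. The probability of missing $p$ and still guessing it is at most $2^{-k}$. A base policy that is uniform on the first block and correct on the padding reveals nothing about $p$. It has $C=2$ and $C_{\rm cov}=2^k$.

**Large Littlestone dimension.** Use the password tree. A response earns $1$ if every block is correct. If its last incorrect block is $y^j$, entered at node $n$, it earns
$$\tfrac12-\Delta\big((j-1)k+\mathrm{Hamming}(y^j,p_n)\big).$$
These rewards remain nonnegative after padding penalties.

At every prefix, entering all remaining password bits correctly is optimal. An incorrect next bit loses at least $\Delta$. Indeed, it either increases the current Hamming distance by one, or moves the last incorrect block to a later position.

Fix a Littlestone tree of depth $2^{\ell-1}$. Consider a state at bit $i$ of node $n$. Follow the Littlestone tree according to the bits $p_{n'}(i)$, where $n'$ runs in increasing order over the nodes before $n$ at the same depth. Give the state the feature reached.

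At each layer, the correct actions then form a single branch of the Littlestone tree. Hence (3) holds.

Let the base policy be optimal after a correct first block, and uniform everywhere else. Then $C=2$ and $C_{\rm cov}=2^k$. By (P1) and (P2), the hypotheses of Lemma E.1 hold at all prefixes that have not turned right at the root. These are the only prefixes visited by the simulation in its proof, so its conclusion applies. If $T_{\rm comp}\le2^{k-3}$ and $T_{\rm data}<2^{\ell-1}$, the success probability is at most $3/16$. ∎
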